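# A Two-Draw Proof of the Convergence Bounds for Generalized Bayesian Posterior Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Zhang's convergence theorem for the $\alpha$-Bayesian and standard Bayesian posteriors, with the same hypotheses and the same finite-sample constants. A draw from the posterior is paired with a draw from the prior conditioned on a Kullback-Leibler ball. The likelihood of the second draw cancels the normalizing constant of the first, leaving an explicit random variable with mean at most one. Its expected logarithm gives the risk bound. The proof needs no variational characterization of the posterior, no convex duality, no tests and no separate estimate of the marginal likelihood.

## 1 Introduction

Let $X=(X_1,\ldots,X_n)$ be independent observations with density $q$ with respect to a measure $\lambda$ on $\mathcal X$. Let $\{p(\cdot|\theta):\theta\in\Gamma\}$ be a family of densities, which need not contain $q$, and let $\pi$ be a prior on $\Gamma$. We assume that $p(x|\theta)$ is jointly measurable. Raising the likelihood in Bayes' formula to a power $\alpha\in(0,1]$ gives the $\alpha$-Bayesian posterior. We ask how quickly it concentrates around $q$.

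For $\alpha=1$, consistency was studied in [2, 8] and rates in [4, 9]. Walker and Hjort [10] showed that a fractional power gives consistency under a prior mass condition alone. Zhang [11, Theorem 4.1] obtained rates in both cases. For $\alpha<1$ his rate depends only on the prior mass of a Kullback-Leibler ball, and for $\alpha=1$ it also involves an upper bracketing number. His proof represents the posterior as the minimizer of an entropy regularized risk, and analyzes the minimizer by a PAC-Bayes inequality derived from convex duality. This information-theoretic approach was developed further in [1, 3, 6, 12]. The shortest published version we know is that of Alquier and Ridgway [1, Theorem 2.6], which treats $\alpha<1$.

Here we replace both the variational representation and the duality by a one-line cancellation, given in Section 2. One application of Jensen's inequality then yields the risk bound in Section 3. Section 4 deduces both parts of Zhang's theorem and compares the argument with earlier ones. The theorem is Zhang's, and our contribution is the proof.

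## 2 The two-draw formulation of the Bayesian posterior

Write the likelihood ratio, and the density of the $\alpha$-Bayesian posterior with respect to $\pi$, as

$$L(\theta)=\prod_{i=1}^n\frac{p(X_i|\theta)}{q(X_i)},\qquad \pi^\alpha(\theta|X)=\frac{L(\theta)^\alpha}{\int_\Gamma L^\alpha\,d\pi}.$$

Let $\mathbf E_q$ and $\mathbf E_X$ denote expectation over one observation and over the sample. For $\rho\in(0,1)$, the KL-divergence and the $\rho$-divergence between $q$ and $p(\cdot|\theta)$ are

$$K(\theta)=\mathbf E_q\ln\frac{q(x)}{p(x|\theta)},\qquad D_\rho(\theta)=\frac{1}{\rho(1-\rho)}\,\mathbf E_q\left[1-\left(\frac{p(x|\theta)}{q(x)}\right)^\rho\right].$$

Put $d(\theta)=n\rho(1-\rho)D_\rho(\theta)$. Since $0\le t^\rho\le 1-\rho+\rho t$ for $t\ge0$, we have $0\le d\le n$. By independence, for each $\theta$,

$$\mathbf E_X L(\theta)\le 1,\qquad \mathbf E_X\ln L(\theta)=-nK(\theta),\qquad \mathbf E_X L(\theta)^\rho=\left(1-\frac{d(\theta)}n\right)^n\le e^{-d(\theta)}. \tag{1}$$

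Fix $\epsilon>0$, and define

$$B=\{\theta:K(\theta)\le\epsilon\},\qquad M=M_\pi^{\mathbf{KL}}(\epsilon)=\pi(B).$$

We assume that $M>0$. The posterior is then well defined almost surely. Its denominator is finite because $L^\alpha\le 1+L$, and positive because $L(\theta)>0$ almost surely for each $\theta\in B$.

Given $X$, draw two parameters independently:

- $\hat\theta$ from the posterior $\pi^\alpha(\cdot|X)\,d\pi$;
- $\eta$ from the prior $\pi$ conditioned on $B$.

In particular, $\eta$ is independent of $X$. We write $\mathbf E$ for expectation over $(X,\hat\theta,\eta)$.

**Proposition 2.1** *For every measurable $g:\Gamma\to[0,\infty)$, almost surely,*

$$\mathbf E\left[\,g(\hat\theta)\cdot M L(\eta)^\alpha\,\middle|\,X\right]\le\int_\Gamma g\,L^\alpha\,d\pi .$$

*Proof.* By conditional independence, the left-hand side equals

$$\frac{\int_\Gamma g\,L^\alpha\,d\pi}{\int_\Gamma L^\alpha\,d\pi}\cdot\int_B L^\alpha\,d\pi,$$

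and $B\subset\Gamma$. $\square$

## 3 A posterior averaging bound from the two draws

Let $\rho\le\alpha\le1$. If $\alpha=\rho$, put $S=1$. If $\alpha>\rho$, let $S=S(X)$ be any statistic with $\mathbf E_X(\ln S)^+<\infty$ such that, for each $\theta$, $L(\theta)\le S$ almost surely. Taking $\theta\in B$ shows that $S>0$ almost surely and that $\ln S$ is integrable. In both cases, for each $\theta$,

$$L(\theta)^\alpha/S^{\alpha-\rho}\le L(\theta)^\rho\quad\text{almost surely}. \tag{2}$$

**Theorem 3.1** *With this notation,*

$$\mathbf E\,d(\hat\theta)\le \alpha n\epsilon-\ln M+(\alpha-\rho)\,\mathbf E_X\ln S .$$

*Proof.* Let

$$W=\frac{e^{d(\hat\theta)}\cdot M L(\eta)^\alpha}{S^{\alpha-\rho}}.$$

By Proposition 2.1, Tonelli's theorem, (2) and (1),

$$\mathbf E\,W\le\int_\Gamma e^{d(\theta)}\,\mathbf E_X L(\theta)^\rho\,d\pi(\theta)\le1 .$$

Jensen's inequality therefore gives

$$0\ge\mathbf E\ln W=\mathbf E\,d(\hat\theta)+\ln M+\alpha\,\mathbf E\ln L(\eta)-(\alpha-\rho)\,\mathbf E_X\ln S .$$

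Since $\eta$ lies in $B$ and is independent of $X$, (1) gives $\mathbf E(\ln L(\eta))^+\le\mathbf E L(\eta)\le 1$ and $\mathbf E\ln L(\eta)=-n\,\mathbf E K(\eta)\ge-n\epsilon$. Thus every term in the display is finite, and the claim follows. $\square$

## 4 Convergence rates for the generalized and standard posteriors

The quantity to be bounded is the posterior mass at $\rho$-divergence at least $r$ from $q$:

$$m_\pi^{\alpha,\rho}(X,r)=\mathbf P\left(D_\rho(\hat\theta)\ge r\,\middle|\,X\right).$$

When $\alpha>\rho$ we must choose $S$. Following [2, 11], let $N=N(\Gamma,\epsilon)$ be the least size of a family of non-negative functions $f_1,\ldots,f_N$ such that $\mathbf E_q(f_j/q)\le1+\epsilon$ and each $p(\cdot|\theta)$ lies below some $f_j$ almost everywhere $[\lambda]$. (In [11] the expectations are required to equal $1+\epsilon$, which can only increase $N$.) If $N<\infty$, take

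$$S=\sum_{j=1}^N\prod_{i=1}^n\frac{f_j(X_i)}{q(X_i)}.$$

Then $L(\theta)\le S$ almost surely for each $\theta$, and $\mathbf E_XS\le N(1+\epsilon)^n$. By Jensen's inequality, $\mathbf E_X\ln S\le\ln N+n\epsilon$.

Markov's inequality for $d(\hat\theta)\ge0$ and Theorem 3.1 now give, for all $s>0$,

$$\rho(1-\rho)\,s\;\mathbf E_X\,m_\pi^{\alpha,\rho}(X,s\epsilon)\le\frac{\mathbf E\,d(\hat\theta)}{n\epsilon}\le\alpha-\frac{\ln M_\pi^{\mathbf{KL}}(\epsilon)}{n\epsilon}+(\alpha-\rho)\left(1+\frac{\ln N(\Gamma,\epsilon)}{n\epsilon}\right). \tag{3}$$

When $\alpha=\rho$ the last term is absent and no brackets are needed. This is the finite-sample bound that precedes Theorem 4.1 in [11], with the same constants.

**Theorem 4.1 (Zhang)** *For each $n$, let $\pi_n$ be a prior on a parameter space $\Gamma_n$, and let $\epsilon_n,s_n>0$ with $s_n\to\infty$. Suppose that*

$$\sup_n\frac{-\ln M_{\pi_n}^{\mathbf{KL}}(\epsilon_n)}{n\epsilon_n}<\infty. \tag{4}$$

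*(a) For every $\alpha\in(0,1)$, $m_{\pi_n}^{\alpha,\alpha}(X,s_n\epsilon_n)\to0$ in probability.*

*(b) If in addition*

$$\sup_n\frac{\ln N(\Gamma_n,\epsilon_n)}{n\epsilon_n}<\infty, \tag{5}$$

*then for every $\rho\in(0,1)$, $m_{\pi_n}^{1,\rho}(X,s_n\epsilon_n)\to0$ in probability.*

*Proof.* Condition (4) ensures $M>0$, and (5) ensures $N<\infty$. Apply (3) with $\rho=\alpha$ for (a), and with $\alpha=1$ for (b). The right-hand side is bounded in $n$. Hence the expected posterior mass is $O(1/s_n)$, which implies convergence in probability. $\square$

This completes the proof. The rest of the section relates it to earlier work.

**The untruncated bound.** Inequality (7) of [11] is a sharper risk bound in which the ball is replaced by $G=\int e^{-\alpha nK}d\pi$. The same argument gives it. Draw $\eta$ with density $w=e^{-\alpha nK}/G$ with respect to $\pi$, and replace the factor $M$ by $1/w(\eta)$. Proposition 2.1 still holds, with $\{w>0\}$ in place of $B$ in its proof. The variable $K(\eta)$ is integrable because $te^{-\alpha nt}$ is bounded on $[0,\infty)$, and (1) gives $\mathbf E\ln[L(\eta)^\alpha/w(\eta)]=\ln G$. Thus $\mathbf E\ln W\le0$ reads

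$$\mathbf E\,d(\hat\theta)\le-\ln G+(\alpha-\rho)\,\mathbf E_X\ln S .$$

For $\alpha=\rho$ this is inequality (7) of [11]. For $\alpha>\rho$, take $S=\sup_\theta L(\theta)$, which is assumed measurable there. If $\mathbf E_X(\ln S)^+=\infty$, that inequality is trivial.

**Comparison with earlier proofs.** The proofs in [1, 11, 12] use the Donsker-Varadhan duality to bound the posterior risk by an empirical risk plus a relative entropy on $\Gamma$. They apply Jensen's inequality over the sample, and then use the Gibbs variational principle to replace the posterior by a fixed distribution. Even with all the entropy terms eliminated, that route consists of three separate convexity estimates. For $\alpha=\rho$, with $Z=\int L^\alpha d\pi$ and $Y=\int e^dL^\alpha d\pi$, they are

$$\mathbf E[d(\hat\theta)|X]\le\ln\frac YZ,\qquad \mathbf E_X\ln Y\le\ln\mathbf E_XY,\qquad \ln Z\ge\ln M+\frac\alpha M\int_B\ln L\,d\pi .$$

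Our proof multiplies by $ML(\eta)^\alpha$ before taking any logarithm. Then $Z$ cancels, and the single inequality $\mathbf E\ln W\le0$ replaces all three. Both routes handle $\alpha=1$ by the same further estimate of $\mathbf E_X\ln S$.

The other standard route bounds the numerator and denominator of the posterior separately on events of high probability, as in [4] and [3, Theorem 3.2]. Those results assume a second moment bound on the log-likelihood ratio and a lower bound on $n\epsilon_n$ (in our notation). Theorem 4.1 assumes neither.

**Sources of the ingredients.** Restricting the prior to a KL-ball goes back to Schwartz [8], and fractional moments of the likelihood ratio are used in [10, 11]. The splitting of the exponent in (2) and the bracket sum $S$ are taken from [11].

The closest relative of Proposition 2.1 that we know is Kleijn's Lemma 2.2 in [5]. It also removes the posterior denominator by averaging over the prior conditioned on a set $B$, at the price of a factor $1/\pi(B)$. That lemma concerns $\alpha=1$ and data drawn from the local prior predictive distribution, and it is combined with tests and a remote contiguity argument to return to the true distribution. Here the data keep the law $q$ throughout. Cancelling a normalizing constant with an auxiliary variable is also a familiar Monte Carlo device [7], and $ML(\eta)^\alpha$ is just a one-sample estimate of $\int_BL^\alpha d\pi$.

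## 5 Conclusion

Both parts of Zhang's theorem follow from the fact that $W$ has mean at most one. The four terms of $\ln W$ account for the risk, the prior mass, the radius of the KL-ball and the bracketing entropy. The last term is the only one that requires a global assumption on the model, and it carries the coefficient $\alpha-\rho$. This coefficient can be set to zero exactly when $\alpha<1$, which is why a local condition on the prior suffices for the $\alpha$-Bayesian posterior.

## References

Theorem numbers for [1, 3, 5] refer to the arXiv versions.

[1] P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.*, 48(3):1475–1497, 2020. arXiv:1706.09293.

[2] A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27(2):536–561, 1999.

[3] A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 47(1):39–66, 2019. arXiv:1611.01125.

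[4] S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28(2):500–531, 2000.

[5] B. J. K. Kleijn. On the frequentist validity of Bayesian limits. arXiv:1611.08444, 2017.

[6] W. Kruijer and A. W. van der Vaart. Analyzing posteriors by the information inequality. In *From Probability to Statistics and Back: High-Dimensional Models and Processes*, IMS Collections 9, pages 227–240, 2013.

[7] J. Møller, A. N. Pettitt, R. Reeves, and K. K. Berthelsen. An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika*, 93(2):451–458, 2006.

[8] L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, 4:10–26, 1965.

[9] X. Shen and L. Wasserman. Rates of convergence of posterior distributions. *Ann. Statist.*, 29(3):687–714, 2001.

[10] S. Walker and N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. Ser. B*, 63(4):811–821, 2001.

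[11] T. Zhang. Learning bounds for a generalized family of Bayesian posterior distributions. In *Advances in Neural Information Processing Systems 16*, pages 1149–1156, 2003.

[12] T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34(5):2180–2210, 2006.
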